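# Minimax Causal Inference from Time Series with Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract**

In many time series the covariates at each time depend on earlier treatments and outcomes. Standard efficient estimators of treatment effects in this setting require nuisance functions to be learned faster than $n^{-1/4}$, a requirement that can be relaxed for independent data. We determine how far it can be relaxed under feedback. Suppose the propensity score and outcome regression have Hölder smoothness $\alpha$ and $\beta$ in dimension $d$. We show that the average effect along a single series can be estimated as precisely as if both functions were known if and only if $\max(\alpha,\beta)>d/2$. The threshold for independent data is $\alpha+\beta>d/2$. We also find the minimax rate for panels of series of every length. The lower bound rests on a feedback rule under which confounding exactly reproduces the law of a randomized trial. For a single series, the rate is attained by a smoothness-adaptive online ensemble that uses $O(\log^2 n)$ operations per observation. Finally, for an arbitrary nuisance class with two linear summary measures, we show that the minimax error for the effect has the order of $n^{-1/2}$ plus the minimax online learning risk. In such models the $n^{-1/4}$ condition is necessary.

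## 1 Introduction

Data collected over time often influence their own collection. Consider a patient whose risk score is updated every day. A clinician consults the score and decides whether to treat, an outcome is recorded, and the outcome changes the next day's score. We would like to know how much treatment helped on average over the days observed. The series need not be stationary, and the score may never return to values it once took.

Benkeser et al. (2016) studied a model for such data in which each observation has a common distribution given a summary of the past. They proved an oracle inequality for an online super learner without assuming mixing, and proposed using this learner to construct efficient estimators of low-dimensional parameters. Estimators of this kind were developed by van der Laan and Lendle (2014) for independent data and by van der Laan and Malenica (2018) for a single series. Related results are available for known propensity scores (Lee and Ma, 2024) and for mixing series (Yu et al., 2026). When the propensity score is unknown, the usual condition is that the product of the two nuisance errors be $o(n^{-1/2})$. In Hölder models this means $\alpha\beta>d^2/4$.

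For independent and identically distributed (i.i.d.) data, this condition is stronger than necessary. Higher-order estimators are efficient whenever $\alpha+\beta>d/2$, and this threshold is sharp (Robins et al., 2009; Liu et al., 2017). Double cross-fitting yields related gains (Newey and Robins, 2018; McClean et al., 2024). The product rate is optimal in structure-agnostic models, where smoothness is not assumed (Balakrishnan et al., 2023). To our knowledge, the limits of inference under feedback have not been determined.

In this work, we determine these limits. When $\alpha=\beta$, feedback doubles the smoothness needed for root-$n$ inference, and no estimator improves on the rate of the online one-step estimator. When $\alpha\ne\beta$, the product condition can be weakened, and we give an online estimator that is efficient under the weakest possible condition. We also show that, for general nuisance classes, the difficulty of estimating the effect is determined by the online dissimilarity that Benkeser et al. set out to minimize.

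The closest earlier lower bounds are those of Lattimore (2023) and Lin et al. (2023), who showed that adaptively chosen regressors inflate the error of estimating a linear functional in linear or kernel regression. In our setting, treatment is randomized with overlap at every step, and feedback acts only through the confounders. Our upper bound combines defensive forecasting (Vovk et al., 2005), multiscale online gradient descent (Gaillard and Gerchinovitz, 2015), and balancing. For i.i.d. data, Hirshberg and Wager (2021) showed that balancing gives efficiency when only the regression class is small.

Section 2 formulates the problem and Section 3 reviews online one-step estimation. Section 4 describes the cost of feedback, and Section 5 constructs the estimators. We close with a discussion. Formal theorems and proofs are in the Appendix.

## 2 Formulation of the estimation problem

### 2.1 Statistical model

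At times $t=1,\dots,n$ we observe $O_t=(X_t,A_t,Y_t)$, consisting of a context $X_t\in[0,1]^d$, a treatment $A_t\in\{0,1\}$ and an outcome $Y_t\in[0,1]$. The context may contain new covariates and summary measures of the past. Let $\mathcal H_t=\sigma(O_1,\dots,O_{t-1},X_t)$. We assume that

$$P(A_t=1\mid\mathcal H_t)=g(X_t),\qquad E(Y_t\mid\mathcal H_t,A_t)=Q_{A_t}(X_t). \tag{1}$$

The propensity score $g$ takes values in $[\delta,1-\delta]$ and has smoothness $\alpha$. The regressions $Q_0,Q_1$ have smoothness $\beta$.

To control how long feedback can act, we suppose that the data consist of independent series of length $\tau$, listed one after another. The law of $X_t$ given the past is otherwise unrestricted. We denote this model by $\mathcal M_\tau$; Appendix B states it precisely. The case $\tau=1$ gives independent observations, and $\tau=n$ gives a single time series.

### 2.2 Statistical target parameter and oracle estimator

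Our target is the context-specific average effect of van der Laan and Malenica (2018),

$$\psi_n=\frac1n\sum_{t=1}^n\{Q_1(X_t)-Q_0(X_t)\}.$$

In the absence of unmeasured confounding, this is the average immediate effect of treatment in the contexts that occurred. As a benchmark, we use the augmented inverse probability weighted estimator computed with the true nuisance functions,

$$\psi_n^*=\psi_n+\frac1n\sum_{t=1}^n\left[\frac{A_t\{Y_t-Q_1(X_t)\}}{g(X_t)}-\frac{(1-A_t)\{Y_t-Q_0(X_t)\}}{1-g(X_t)}\right].$$

We call this the oracle estimator. Its error is an average of bounded martingale differences, so it is of order $n^{-1/2}$. It is asymptotically normal when the average conditional variance converges to a positive constant.

The minimax risk and the oracle gap are

$$\mathcal R_n=\inf_{\hat\psi}\sup E|\hat\psi-\psi_n|,\qquad \Delta_n=\inf_{\hat\psi}\sup E|\hat\psi-\psi_n^*|.$$

The suprema are over the model, and the infima are over all estimators, online or not. We say that *efficient estimation is possible* if $\Delta_n=o(n^{-1/2})$.

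## 3 Online one-step estimation

We describe all estimators for the treated arm, whose target is $n^{-1}\sum_tQ_1(X_t)$. The control arm is handled by replacing $A_t$ with $1-A_t$, and the two estimates are subtracted.

Put $\eta_1=1/g$, $\eta_2=Q_1$, $V_{1t}=1$ and $V_{2t}=A_tY_t$. Define

$$\rho_{it}(y)=V_{it}-A_ty,\qquad \phi_t(y_1,y_2)=y_2V_{1t}+y_1V_{2t}-A_ty_1y_2.$$

Writing $\eta_{it}=\eta_i(X_t)$, we have

$$E\{\rho_{it}(y)\mid\mathcal H_t\}=g(X_t)(\eta_{it}-y). \tag{2}$$

Given $\mathcal H_t$-measurable forecasts $\hat\eta_t=(\hat\eta_{1t},\hat\eta_{2t})$, the online one-step estimator is $n^{-1}\sum_t\phi_t(\hat\eta_t)$. The oracle uses $\eta_t$ in place of $\hat\eta_t$. Let $\hat\rho_{it}=\rho_{it}(\hat\eta_{it})$ and $i'=3-i$. For either choice of $i$,

$$\phi_t(\hat\eta_t)-\phi_t(\eta_t)=(\hat\eta_{i't}-\eta_{i't})\hat\rho_{it}+(\hat\eta_{it}-\eta_{it})\rho_{i't}(\eta_{i't}). \tag{3}$$

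Let $d_i=n^{-1}\sum_tE(\hat\eta_{it}-\eta_{it})^2$. This is the expectation of the squared-error online dissimilarity $d_{0n}$ of Benkeser et al. (2016). The right side of (3) is a martingale difference minus $A_t(\hat\eta_{1t}-\eta_{1t})(\hat\eta_{2t}-\eta_{2t})$. Hence

$$E\Big|\frac1n\sum_t\{\phi_t(\hat\eta_t)-\phi_t(\eta_t)\}\Big|\le (d_1d_2)^{1/2}+C\{(d_1+d_2)/n\}^{1/2}. \tag{4}$$

This bound gives the product condition.

## 4 The cost of feedback

### 4.1 Confounding that imitates a randomized trial

Let the outcome be binary, and write $\bar A=2A-1$ and $\bar Y=2Y-1$. For an unknown sign $\lambda$, a scalar context $z\in[-1,1]$ and small $u,v>0$, put

$$e_\lambda(z)=\lambda \exp(-\lambda z/2),\qquad p_\lambda(A,Y\mid z)=\tfrac14\{1+\bar Au\,e_\lambda(z)\}\{1+\bar Yv\,e_\lambda(z)\}. \tag{5}$$

Under either sign, treatment has no effect.

Now suppose that $z$ is the posterior log-odds of $\lambda$ given the past, which is a known summary measure. The posterior probabilities are then $\omega_\lambda=\exp(\lambda z/2)/\{2\cosh(z/2)\}$. They satisfy $\sum_\lambda\omega_\lambda e_\lambda(z)=0$ and $\sum_\lambda\omega_\lambda e_\lambda(z)^2=1$. Therefore

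$$\sum_{\lambda=\pm1}\omega_\lambda\,p_\lambda(A,Y\mid z)=\tfrac14(1+\bar A\bar Yuv). \tag{6}$$

The right side is the law of a fair-coin trial with treatment effect $uv$.

With independent data, repeated observations in a small region would reveal the confounding. Here each observation moves the context to a point where the accumulated evidence cancels. This continues for about $\max(u,v)^{-2}$ steps, after which the process can move to a new region with a new sign.

### 4.2 Minimax rate

Define

$$a=\frac{\min(\alpha,\beta)}d,\qquad b=\frac{\max(\alpha,\beta)}d,\qquad \tau_n=n^{2a/(1+2a)},\qquad r_{n,\tau}=\left\{\frac{\min(\tau,\tau_n)}n\right\}^{a+b}.$$

Theorem 1 in Appendix A shows that

$$\mathcal R_n\asymp n^{-1/2}+r_{n,\tau},$$

apart from a possible factor $\log n$ when $b=1/2$. For a single series, $r_{n,n}=n^{-(\alpha+\beta)/\{d+2\min(\alpha,\beta)\}}$. Table 1 gives the resulting conditions for efficiency.

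| Data | Efficient estimation is possible if and only if |
|---|---|
| Independent observations | $\alpha+\beta>d/2$ |
| Series of length $\tau$, when $\alpha,\beta<d/2$ | $\tau=o\big(n^{1-d/\{2(\alpha+\beta)\}}\big)$ |
| A single series | $\max(\alpha,\beta)>d/2$ |

Table 1: Conditions for efficient estimation.

For example, take $d=3$ and Lipschitz nuisance functions. Efficient estimation is possible exactly when $\tau=o(n^{1/4})$. For longer series the minimax rate deteriorates, reaching $n^{-2/5}$ at $\tau=n^{2/5}$ and staying there.

The lower bound holds even when the context is a known deterministic summary of the past, as in the model of Benkeser et al. For a single series, Theorem 2 gives versions for a constant treatment effect and for pointwise consistency.

### 4.3 Arbitrary nuisance classes

The same mechanism applies beyond smoothness models. Suppose $g$, $Q_0$ and $Q_1$ lie in a common class, formed by adding two linear summary measures to an arbitrary bounded class of functions. Let $d_n^*$ be the smallest worst-case online dissimilarity that any learner achieves over this class. Theorem 4 in Appendix G shows that

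$$\mathcal R_n\asymp n^{-1/2}+d_n^*,$$

and that efficient estimation is possible if and only if $d_n^*=o(n^{-1/2})$. In these models, an optimal online learner followed by a one-step correction is minimax optimal.

## 5 Estimators that attain the minimax rate

### 5.1 A library of online learners

At level $j\ge0$, partition $[0,1]^d$ into $k_j=2^{jd}$ dyadic cubes. For a cube $c$, let $\varphi_{jcm}$, $m=1,\dots,m_0$, be the monomials of total degree at most $d$ in coordinates that rescale $c$ to $[0,1]^d$, set to zero outside $c$. Define

$$\Phi_J(x)=\left(\frac{\varphi_{jcm}(x)}{(J-j+1)\sqrt{2m_0}}\right)_{j\le J,\ c,\ m}.$$

This vector has Euclidean norm at most one.

For each $i\in\{1,2\}$ and each $J$ with $k_J\le n$, run stochastic gradient descent from $\theta_1=0$:

$$\theta_{t+1}=\theta_t+\frac{k_J}{4n}\,\Phi_J(X_t)\,\rho_{it}\{\theta_t\cdot\Phi_J(X_t)\}.$$

The candidate forecast $\tilde\eta_{it}$ is $\theta_t\cdot\Phi_J(X_t)$, truncated to $[0,1/\delta]$. Let $K$ be the number of candidates for each $i$.

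### 5.2 Targeted online ensemble for a single series

By (3), we need accurate forecasts whose residuals $\hat\rho_{it}$ are nearly orthogonal to the error in the other nuisance function. We express these requirements as bets against the forecasts, and choose forecasts against which the bets cannot jointly profit.

A *bet* $\nu$ on coordinate $i$ has a weight $\pi_\nu$ and, at each time, a stake $s_{\nu t}(y)$. The stake is an $\mathcal H_t$-measurable affine function of the proposed forecast $y\in[0,1/\delta]^2$. The capital of the bet starts at $M_{\nu0}=1$ and evolves as

$$M_{\nu t}=M_{\nu,t-1}\{1+s_{\nu t}(\hat\eta_t)\hat\rho_{it}\}.$$

For each $i$ we use three kinds of bets.

1. **Accuracy.** For each candidate, the stake is $(\delta^3/4)(\tilde\eta_{it}-y_i)$ and the weight is $1/(6K)$.

2. **Balance.** For each $j$ with $k_j\le n$, each $m$ and each $\sigma\in\{-1,1\}^{k_j}$, the stake is $(\delta/2)(k_j/n)^{1/2}\sum_c\sigma_c\varphi_{jcm}(X_t)$. The weight is $2^{-k_j}/\{12m_0(j+1)^2\}$.

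3. **Centering.** Let $\mathcal N_j$ consist of the functions $\sum_{c,m}\theta_{cm}\varphi_{jcm}$ that are bounded in absolute value by $2/\delta$ and have coefficients in $k_j^{-1}\mathbb Z\cap[-k_j,k_j]$. Put $l_j=k_j(j+1)^2$. Use $j=0$ and every $j$ with $\max(l_j,|\mathcal N_j|)\le\log n$. For each $f\in\mathcal N_j$ there are two bets, with stakes $\pm\delta^2l_j\{f(X_t)-y_{i'}\}/(6\sqrt n)$. Each has weight $1/\{24|\mathcal N_j|(j+1)^2\}$.

The weights sum to at most one, and every stake is bounded by $\delta/2$ in absolute value. Define

$$F_{it}(y)=\sum_{\nu\text{ on coordinate }i}\pi_\nu M_{\nu,t-1}s_{\nu t}(y).$$

We choose $\hat\eta_t\in[0,1/\delta]^2$ so that

$$F_{it}(\hat\eta_t)(z-\hat\eta_{it})\le0\quad\text{for all }z\in[0,1/\delta]\text{ and }i=1,2. \tag{7}$$

A solution exists by Brouwer's theorem, applied to the projection of $y+F_t(y)$ onto the square. We take the lexicographically smallest solution and use it in the one-step estimator. The procedure uses $n$ and $\delta$, but not $\alpha$ or $\beta$.

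Since $F_t$ is affine, solving (7) amounts to checking nine cases, according to whether each coordinate is at its lower bound, in the interior, or at its upper bound. The sum over $\sigma$ in the balance bets factorizes over cubes, and only one factor changes at each step. An update therefore costs $O(\log^2n)$ arithmetic operations.

### 5.3 Online weighting for many short series

When $\tau<\tau_n$, independence across series can be used to reduce bias. Let $I_1,\dots,I_N$ be the time indices of the series. Choose $T\in[4\tau,4n]$, and let $J$ be the largest level with $k_J\le4n/T$. Starting from $\theta_1=0$, put $w_e=\theta_e\cdot\Phi_J$ and update once per series:

$$\theta_{e+1}=\theta_e+\frac1T\sum_{t\in I_e}\Phi_J(X_t)\{1-A_tw_e(X_t)\}. \tag{8}$$

The estimator for the treated arm is $n^{-1}\sum_e\sum_{t\in I_e}A_tw_e(X_t)Y_t$.

## 6 Discussion

For i.i.d. data, an effect can be estimated efficiently even when both nuisance functions are learned slowly. Our results show that sustained feedback removes this possibility. In the models of Section 4.3, the best achievable online prediction risk determines the best achievable rate for the effect.

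Our lower bounds concern worst-case feedback. They do not preclude faster rates under additional assumptions, such as rapid mixing or identically distributed series with a smooth context density. We have not determined whether the logarithm at $\max(\alpha,\beta)=d/2$ is needed. We have also not studied finite-sample performance, and the constants in Section 5 were chosen to simplify the proofs. A characterization like Theorem 4 for two different nuisance classes is left to future work.

# Appendix

## A Minimax theorems

Throughout, $n\ge2$. Positive constants $c$ and $C$ depend only on $(\alpha,\beta,d,L,\delta)$ and may change from line to line.

**Theorem 1.** *Consider the model $\mathcal M_\tau$ defined by assumptions **A1–A4** of Appendix B, where $\tau\in\{1,\dots,n\}$ may depend on $n$.*

*(a) If $\max(\alpha,\beta)\ne d/2$, then*
$$c(n^{-1/2}+r_{n,\tau})\le\mathcal R_n\le C(n^{-1/2}+r_{n,\tau}).$$
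*If $\max(\alpha,\beta)=d/2$, the same holds with the upper bound multiplied by $\log n$.*

*(b) If $\max(\alpha,\beta)\ne d/2$ or $\tau=n$, then $\Delta_n=o(n^{-1/2})$ if and only if $r_{n,\tau}=o(n^{-1/2})$.*

Theorem 1 follows from the next two results.

**Theorem 2.**

*(a) There are a law $P_0\in\mathcal M_\tau$ with $g\equiv1/2$ and finitely many laws $P_\lambda\in\mathcal M_\tau$ with $Q_0\equiv Q_1$ such that $P_0$ is the average of the $P_\lambda$ and $E_0\psi_n\ge c\,r_{n,\tau}$. Under all these laws, $X_t$ is the same deterministic function of the past.*

*(b) For a single series and each $n$, there is a rule $X_{t+1}=H(X_t,A_t,Y_t)$ under which a fair-coin trial with a constant effect of at least $c\,r_{n,n}$ is within total variation distance $\exp\{-n^{1/(1+2a)}/2\}$ of an average of laws in $\mathcal M_n$ with $Q_0\equiv Q_1$.*

*(c) For each $\epsilon>0$ there is a rule of this form, not depending on $n$, under which no sequence of estimators satisfies $\hat\psi_n-\psi_n=o_P(r_{n,n}^{1+\epsilon})$ at every fixed $(g,Q_0,Q_1)$ allowed by **A2–A3**.*

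In particular, when $\max(\alpha,\beta)<d/2$, even pointwise root-$n$ consistency is impossible.

**Theorem 3.**

*(a) Uniformly over $\mathcal M_n$, the estimator of Section 5.2 satisfies*
$$E|\hat\psi-\psi_n^*|=\begin{cases}O(r_{n,n}),&\max(\alpha,\beta)<d/2,\\ O(n^{-1/2}\log n),&\max(\alpha,\beta)=d/2,\\ o(n^{-1/2}),&\max(\alpha,\beta)>d/2.\end{cases}$$

*(b) If $\max(\alpha,\beta)<d/2$, then uniformly over $\mathcal M_\tau$ the estimator of Section 5.3 satisfies*
$$E|\hat\psi-\psi_n^*|\le C(T/n)^{(\alpha+\beta)/d}+Cn^{-1/2}\{(T/n)^{\alpha/d}+T^{-1/2}\}.$$

## B Assumptions for theorems and discussion

Let $\Sigma(s,L)$ be the set of functions on $[0,1]^d$ whose derivatives of order at most $p=\lceil s\rceil-1$ are bounded by $L$, and whose derivatives of order $p$ are Hölder continuous with exponent $s-p$ and constant $L$. Fix $\alpha,\beta>0$, $L\ge1$ and $0<\delta\le1/4$.

**A1.** Equation (1) holds, and $Y_t$, $Q_0$ and $Q_1$ take values in $[0,1]$.

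**A2.** $\delta\le g\le1-\delta$.

**A3.** $g\in\Sigma(\alpha,L)$ and $Q_0,Q_1\in\Sigma(\beta,L)$.

**A4.** Consecutive blocks of $\tau$ observations, the last possibly shorter, are independent.

Assumption A4 is vacuous when $\tau=n$, so $\mathcal M_\tau\subset\mathcal M_n$. No density, stationarity or mixing condition is placed on the contexts. Assumptions A2–A3 imply that $1/g$ and $1/(1-g)$ lie in $\Sigma(\alpha,C)$.

## C Preliminary material for proof of theorems

### C.1 Approximation and gradient descent

Let $f\in\Sigma(s,C)$ with $0<s\le d$. Let $f_{[j]}$ equal, on each cube of level $j$, the Taylor polynomial of $f$ of degree $\lceil s\rceil-1$ about the center of the cube.

**Lemma 1.** *We have $\|f-f_{[j]}\|_\infty\le Ck_j^{-s/d}$. With $f_{[-1]}=0$, the function $f_{[j]}-f_{[j-1]}$ is a combination of the $\varphi_{jcm}$ with coefficients bounded by $Ck_j^{-s/d}$. If $s<d/2$, then $f_{[J]}=\theta_f\cdot\Phi_J$ for a vector with $|\theta_f|^2\le Ck_J^{1-2s/d}$.*

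**Proof:** The first claim is Taylor's theorem. The second follows from equivalence of norms on polynomials of degree at most $d$. Telescoping gives $|\theta_f|^2\le C\sum_{j\le J}(J-j+1)^2k_j^{1-2s/d}$, which implies the third. □

The next lemma is the usual potential argument for gradient descent (Cesa-Bianchi et al., 1996).

**Lemma 2.** *Let $s<d/2$, $k=k_J$ and $\Phi=\Phi_J$. Let $\mu_1,\dots,\mu_N$ be possibly random positive measures, each of mass at most $T/4$, with total mass at most $n$. Put $\theta_1=0$ and*
$$\theta_{e+1}=\theta_e+T^{-1}\Big\{\int\Phi\,(f-\theta_e\cdot\Phi)\,d\mu_e+\xi_e\Big\},$$
*where $\xi_e$ is bounded and $E(\xi_e\mid\theta_e)=0$. Then $\max_{e\le N+1}T\,E|\theta_e-\theta_f|^2$ and $\sum_eE\int(f-\theta_e\cdot\Phi)^2d\mu_e$ are both at most*
$$C(Tk+n)k^{-2s/d}+2T^{-1}\sum_eE|\xi_e|^2.$$
*If every $\xi_e=0$, the bounds hold without expectations.*

**Proof:** Put $u=f-\theta_e\cdot\Phi$, $r=f-f_{[J]}$ and $D=\int\Phi u\,d\mu_e$. Then
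$$(\theta_e-\theta_f)\cdot D=\int(r-u)u\,d\mu_e\le\int(r^2-\tfrac34u^2)\,d\mu_e,\qquad |D|^2\le\frac T4\int u^2d\mu_e.$$
Expanding the square and using $|D+\xi_e|^2\le2|D|^2+2|\xi_e|^2$ gives
$$T|\theta_{e+1}-\theta_f|^2+\int u^2d\mu_e\le T|\theta_e-\theta_f|^2+2\int r^2d\mu_e+2(\theta_e-\theta_f)\cdot\xi_e+\frac2T|\xi_e|^2.$$
Sum over $e$, take expectations and apply Lemma 1. □

### C.2 Total capital is a supermartingale

**Lemma 3.** *Let $\mathcal S$ be a set of bets on coordinate $i$, each of weight at least $\pi$. Writing $s_{\nu t}=s_{\nu t}(\hat\eta_t)$, we have*
$$E\max_{\nu\in\mathcal S}\sum_t\big(s_{\nu t}\hat\rho_{it}-\delta^{-2}s_{\nu t}^2\big)\le\log(1/\pi).$$

**Proof:** Let $M_t=\sum_\nu\pi_\nu M_{\nu t}$. By (2) and (7),
$$E(M_t-M_{t-1}\mid\mathcal H_t)=g(X_t)\sum_{i=1}^2F_{it}(\hat\eta_t)(\eta_{it}-\hat\eta_{it})\le0.$$
Thus $EM_n\le1$. We have $|\hat\rho_{it}|\le1/\delta$, and $\log(1+x)\ge x-x^2$ for $|x|\le1/2$. Each sum in the lemma is therefore at most $\log M_{\nu n}\le\log(M_n/\pi)$. Apply Jensen's inequality. □

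### C.3 Equal laws give lower bounds

**Lemma 4.** *If a law $P_0$ in a model is an average of laws $P_\lambda$ in that model with $Q_0\equiv Q_1$, then $\min(\mathcal R_n,\Delta_n)\ge|E_0\psi_n|/2$.*

**Proof:** Under each law, $E\psi_n^*=E\psi_n$. An estimator with worst-case error $\epsilon$ in either sense therefore satisfies $|E_\lambda\hat\psi|\le\epsilon$ and $|E_0\hat\psi-E_0\psi_n|\le\epsilon$. Since $E_0\hat\psi$ is the average of the $E_\lambda\hat\psi$, we get $|E_0\psi_n|\le2\epsilon$. □

## D Proof of Theorem 2

**The functions.** Take cubes in $[0,1]^d$ with disjoint interiors, centers $x_i$ and sides $h_i$. Let $\chi$ be a smooth function that equals one on $[-1/8,1/8]^d$ and vanishes outside $[-1/4,1/4]^d$. Put
$$u_i=c_0h_i^\alpha,\qquad v_i=c_0h_i^\beta,\qquad B_\pm(y)=\chi(y)e_\pm(8y_1).$$
For signs $\lambda=(\lambda_i)$, let $P_\lambda$ have binary outcomes and
$$g=\frac12+\frac12\sum_iu_iB_{\lambda_i}\Big(\frac{\cdot-x_i}{h_i}\Big),\qquad Q_0=Q_1=\frac12+\frac12\sum_iv_iB_{\lambda_i}\Big(\frac{\cdot-x_i}{h_i}\Big).$$
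Let $P_0$ have binary outcomes, $g\equiv1/2$ and
$$Q_1=1-Q_0=\frac12+\frac12\sum_iu_iv_i\,\chi\Big(\frac{\cdot-x_i}{h_i}\Big).$$
The bumps have disjoint supports and are scaled to their smoothness. Hence A2–A3 hold when $c_0$ is small enough, whatever the cubes. All these functions equal $1/2$ at the origin.

**A visit to a cube.** For $|z|\le1$, let $x_i(z)=x_i+(h_iz/8,0,\dots,0)$. Under $P_\lambda$, an observation at $x_i(z)$ has law (5) with parameters $(\lambda_i,u_i,v_i)$. A visit to cube $i$ starts at $x_i(0)$. After an observation at $x_i(z)$, compute
$$z'=z+\log\frac{p_+(A_t,Y_t\mid z)}{p_-(A_t,Y_t\mid z)}.$$
If $|z'|\le1$, the next context is $x_i(z')$. Otherwise the visit ends. In each construction below, every cube is visited at most once, and any time outside a visit is spent at the origin.

**Equality of laws.** Give the $\lambda_i$ independent uniform priors. The contexts are deterministic functions of the past, and the likelihood factorizes over cubes. During the visit to cube $i$, the posterior log-odds of $\lambda_i$ is therefore exactly $z$. By (6), the next observation has the same conditional law under the mixture as under $P_0$. This also holds at the origin. By induction on $t$, the mixture equals $P_0$.

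**Length of a visit.** Under the mixture, $\tanh(z/2)$ is the posterior mean of $\lambda_i$. Stopped at the end of the visit, it is a martingale that starts at zero and has increments bounded by an absolute constant times $\max(u_i,v_i)=c_0h_i^{da}$. Kolmogorov's inequality gives an absolute constant $C_1$ such that
$$P_0(|z'|>1\text{ within the first }m\text{ steps of the visit})\le C_1c_0^2\,m\,h_i^{2da}. \tag{9}$$
Decrease $c_0$ so that $C_1c_0^2\le1/16$.

**Part (a).** Let $\ell=\lceil\min(\tau,\tau_n)\rceil$. Divide each series into consecutive stretches of length $\ell$, the last possibly shorter. There are at most $4n/\ell$ stretches. Let $k$ be the smallest $d$th power of an integer with $k\ge4n/\ell$, and use $k$ cubes of side $k^{-1/d}$.

Each stretch starts a visit to its own cube. The visit is cut off at the end of the stretch, and if it ends earlier, the remaining time is spent at the origin. The series are independent under every $P_\lambda$ and under $P_0$.

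Since $\ell\le2\tau_n$, we have $k\ge n/\tau_n$ and $k^{2a}\ge\tau_n\ge\ell/2$. By (9), each visit fills its stretch with probability at least $7/8$. The effect under $P_0$ is $c_0^2k^{-(a+b)}$ during a visit and zero at the origin. Thus
$$E_0\psi_n\ge\tfrac78c_0^2k^{-(a+b)}\ge c\,r_{n,\tau}.$$

**Part (b).** Let $k$ be the smallest $d$th power with $k^{1+2a}\ge n$, and again use $k$ equal cubes. Start at $x_1(0)$, and move to $x_{i+1}(0)$ when the visit to cube $i$ ends. After cube $k$, remain at the origin. This rule has the form $X_{t+1}=H(X_t,A_t,Y_t)$.

Under $P_0$ the lengths of the visits are independent. By (9), each exceeds $4k^{2a}$ with probability at least $3/4$. By Hoeffding's inequality, at least $k/4$ of them do so, except with probability $e^{-k/2}$. In that case the origin is not reached by time $n$. Until the origin is reached, $P_0$ coincides with the fair-coin trial having constant effect $c_0^2k^{-(a+b)}\ge c\,r_{n,n}$.

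**Part (c).** Use the rule of part (b) with infinitely many cubes. Choose nonincreasing dyadic sides with $h_i^d\asymp i^{-1-\epsilon}$, $h_i^d\le1/i$ and $\sum_ih_i^d\le1$. Dyadic cubes of these sizes can be packed in $[0,1]^d$ in decreasing order of size.

Put $k=\lceil n^{1/(1+2a)}\rceil$. Applying the argument of part (b) to cubes $k+1,\dots,2k$ shows that, with $P_0$-probability tending to one, the process has not left cube $2k$ by time $n$. On this event, $\psi_n\ge u_{2k}v_{2k}\ge c_\epsilon r_{n,n}^{1+\epsilon}$.

Suppose $\hat\psi_n-\psi_n=o_P(r_{n,n}^{1+\epsilon})$ under every $P_\lambda$. Since $\psi_n=0$ under these laws, dominated convergence gives $\hat\psi_n=o_P(r_{n,n}^{1+\epsilon})$ under their mixture $P_0$. The estimator therefore fails at $P_0$. □

## E Proof of Theorem 3

### E.1 A single series

Hölder balls are nested up to constants. We may therefore lower the smoothness indices so that $a<1/2$ and $b\le1$, without changing which of the three cases applies. No change is needed when $b<1/2$.

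Let $\eta_i$ be the nuisance function with smoothness $da$, and let $f=\eta_{i'}$ be the one with smoothness $db$. Choose $J$ with $k=k_J\asymp n^{1/(1+2a)}$ and $k\le n$.

**Step 1: accuracy.** Apply Lemma 2 to the candidate of level $J$, with $T=4n/k$, $\mu_t$ the point mass of size $A_t$ at $X_t$, and $\xi_t=\Phi_J(X_t)\rho_{it}(\eta_{it})$. Since $g\ge\delta$,
$$\sum_tE(\tilde\eta_{it}-\eta_{it})^2\le C(nk^{-2a}+k)\le Ck.$$
Put $u_t=\tilde\eta_{it}-\hat\eta_{it}$, $v_t=\eta_{it}-\tilde\eta_{it}$ and $\kappa=\delta^3/4$. The accuracy bet on this candidate has stake $s_t=\kappa u_t$, so
$$E(s_t\hat\rho_{it}-\delta^{-2}s_t^2\mid\mathcal H_t)=\kappa g(X_t)u_t(u_t+v_t)-\frac{\kappa\delta}4u_t^2\ge\kappa\Big(\frac\delta4u_t^2-\frac12v_t^2\Big).$$
Lemma 3 now gives
$$\sum_tE(\hat\eta_{it}-\eta_{it})^2\le C\{k+\log(6K)\}\le Ck. \tag{10}$$
The same bound holds for $i'$, because $f$ also has smoothness $da$. The second term in (3) thus sums to a martingale whose expected absolute value is at most $C\sqrt k=o(\sqrt n)$.

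**Step 2: balance and centering.** Apply Lemma 3 to all balance bets with a given $(j,m)$. Maximizing over $\sigma$ yields
$$E\sum_c\Big|\sum_t\varphi_{jcm}(X_t)\hat\rho_{it}\Big|\le C\sqrt{nk_j}. \tag{11}$$
Next apply the lemma to the two centering bets for $f^\circ\in\mathcal N_j$, at a level $j$ that is in use. Since $\log|\mathcal N_j|\le Ck_j(j+1)$,
$$E\Big|\sum_t\{f^\circ(X_t)-\hat\eta_{i't}\}\hat\rho_{it}\Big|\le C\sqrt n\Big[\frac1{j+1}+\frac{l_j}n\sum_tE\{f^\circ(X_t)-\hat\eta_{i't}\}^2\Big]. \tag{12}$$
Finally, $\hat\rho_{it}=\rho_{it}(\eta_{it})+A_t(\eta_{it}-\hat\eta_{it})$, and the first summand is a martingale difference. By Lemma 1, (10) and the Cauchy–Schwarz inequality,
$$E\Big|\sum_t(f-f_{[J]})(X_t)\hat\rho_{it}\Big|\le Ck^{-b}(\sqrt n+\sqrt{nk})\le C\sqrt n\,k^{1/2-b}. \tag{13}$$

**Step 3: the rate.** To bound the first term in (3), write
$$f-\hat\eta_{i't}=(f^\circ-\hat\eta_{i't})+(f_{[J]}-f^\circ)+(f-f_{[J]}), \tag{14}$$
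with functions evaluated at $X_t$. Take $j=0$ and $f^\circ=0$. We use (12) for the first piece, Lemma 1 and (11) for the second, and (13) for the third. This gives
$$E|\hat\psi-\psi_n^*|\le Cn^{-1/2}\sum_{j\le J}k_j^{1/2-b}.$$
If $b<1/2$, the right side is at most $Cn^{-1/2}k^{1/2-b}\le Cr_{n,n}$. If $b=1/2$, it is at most $Cn^{-1/2}\log n$.

**Step 4: efficiency.** Suppose $1/2<b\le1$, and fix a large $j$. Let $f^\circ$ be obtained by rounding the level-$j$ coefficients of $f_{[j]}$ to multiples of $1/k_j$. Then $f^\circ\in\mathcal N_j$ and $\|f-f^\circ\|_\infty\le Ck_j^{-b}$.

For large $n$, level $j$ is in use and $j\le J$. The function $f_{[J]}-f^\circ$ has an expansion over levels $j'=j,\dots,J$ with coefficients bounded by $Ck_{j'}^{-b}$. Applying (10)–(14) again gives
$$\limsup_{n\to\infty}\ \sup_{\mathcal M_n}\sqrt n\,E|\hat\psi-\psi_n^*|\le C\Big\{\frac1{j+1}+(j+1)^2k_j^{1-2b}+k_j^{1/2-b}\Big\}.$$
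The right side tends to zero as $j\to\infty$. This proves part (a).

### E.2 Many series

Write $h=1/g$, $Q=Q_1$, $\Phi=\Phi_J$ and $k=k_J\asymp n/T$. Put $\epsilon_g=k^{-\alpha/d}$ and $\epsilon_Q=k^{-\beta/d}$. Let $\mu_e$ place mass $A_t$ at $X_t$ for each $t\in I_e$, and let $\bar\mu_e=E\mu_e$. Define
$$\xi_e=\sum_{t\in I_e}\Phi(X_t)\{1-A_th(X_t)\},\qquad \Lambda_e(f)=\sum_{t\in I_e}\{1-A_tw_e(X_t)\}f(X_t).$$
Recursion (8) is that of Lemma 2 with $f=h$. The difference between the estimator and the oracle for the treated arm, multiplied by $n$, equals
$$\sum_e\sum_{t\in I_e}A_t(w_e-h)(X_t)\{Y_t-Q(X_t)\}-\sum_e\Lambda_e(Q).$$
The first term is a martingale. By Lemma 2, its second moment is at most $Cn(\epsilon_g^2+1/T)$. It remains to show that $E|\sum_e\Lambda_e(Q)|\le Cn\epsilon_g\epsilon_Q$.

**Step 1: a pointwise bound on the weights.** We claim that
$$\sup_{e,x}E\{w_e(x)-h(x)\}^2\le Ck\epsilon_g^2. \tag{15}$$
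Write $\theta_e=\theta_e'+\theta_e''$, where $\theta'_e$ follows the same recursion with $\xi_e$ removed. Lemma 2 gives $|\theta_e'-\theta_h|^2\le Ck\epsilon_g^2$ surely.

With $G_l=\int\Phi\Phi^\top d\mu_l$, the remainder satisfies $\theta''_{l+1}=(I-G_l/T)\theta_l''+\xi_l/T$. Fix $e$ and $x$, and define $v_{e-1}=\Phi(x)$ and $v_{l-1}=(I-G_l/T)v_l$. Then
$$\Phi(x)\cdot\theta_e''=T^{-1}\sum_{l<e}v_l\cdot\xi_l.$$
The vector $v_l$ depends only on series later than $l$, so the summands are orthogonal by A4. Also, $\xi_l$ is a sum of martingale differences, $g\ge\delta$, and $0\preceq G_l\preceq TI$. These facts give
$$E(v_l\cdot\xi_l)^2\le CE(v_l^\top G_lv_l)\le CT\,E(|v_l|^2-|v_{l-1}|^2).$$
Summing yields $E\{\Phi(x)\cdot\theta_e''\}^2\le C/T$. Since $k\epsilon_g^2\ge1$, this proves (15).

**Step 2: a backward recursion.** Define deterministic vectors by $\zeta_N=0$ and
$$\zeta_{e-1}=\zeta_e+T^{-1}\int\Phi\,q_e\,d\bar\mu_e,\qquad q_e=Q-\zeta_e\cdot\Phi.$$
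Lemma 2, applied in reverse order with no noise, and Lemma 1 give
$$T|\zeta_0|^2+\sum_e\int q_e^2\,d\bar\mu_e\le Cn\epsilon_Q^2. \tag{16}$$
Since $\theta_1=\zeta_N=0$, summation by parts gives
$$\sum_e\Lambda_e(\zeta_e\cdot\Phi)=T\sum_e\zeta_e\cdot(\theta_{e+1}-\theta_e)=T\sum_e\theta_e\cdot(\zeta_{e-1}-\zeta_e)=\sum_e\int w_eq_e\,d\bar\mu_e.$$
Consequently,
$$\sum_e\Lambda_e(Q)=\sum_e\Big\{\Lambda_e(q_e)-\int(h-w_e)q_e\,d\bar\mu_e\Big\}+\sum_e\int hq_e\,d\bar\mu_e. \tag{17}$$

**Step 3: bounding the two sums.** The last sum in (17) equals $T\theta_h\cdot\zeta_0+\sum_e\int(h-h_{[J]})q_e\,d\bar\mu_e$. By Lemma 1 and (16), its absolute value is at most $Cn\epsilon_g\epsilon_Q$.

By (2) and A4, the first sum is a martingale indexed by series. We have
$$\Lambda_e(q_e)=\sum_{t\in I_e}\{1-A_th(X_t)\}q_e(X_t)+\int(h-w_e)q_e\,d\mu_e.$$
The function $w_e$ is independent of series $e$, and $\mu_e$ has mass at most $\tau$. The Cauchy–Schwarz inequality and (15) therefore give
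$$E\Lambda_e(q_e)^2\le C(1+\tau k\epsilon_g^2)\int q_e^2\,d\bar\mu_e\le Cn\epsilon_g^2\int q_e^2\,d\bar\mu_e.$$
By (16), the martingale has second moment at most $Cn^2\epsilon_g^2\epsilon_Q^2$. This proves part (b). □

## F Proof of Theorem 1

Theorem 2(a) and Lemma 4 give $\min(\mathcal R_n,\Delta_n)\ge c\,r_{n,\tau}$. Le Cam's two-point bound, applied to fair-coin trials whose constant effects differ by $cn^{-1/2}$, gives $\mathcal R_n\ge cn^{-1/2}$. This proves the lower bound in (a) and necessity in (b).

Recall that $E|\psi_n^*-\psi_n|\le Cn^{-1/2}$. The upper bound in (a) follows from Theorem 3(a) if $b\ge1/2$ or $\tau\ge\tau_n$. Otherwise it follows from Theorem 3(b) with $T=4\tau$.

For sufficiency in (b), use Theorem 3(a) if $b>1/2$. If $b<1/2$ and $r_{n,\tau}=o(n^{-1/2})$, then $\tau<\tau_n$ eventually. Apply Theorem 3(b) with $T/\tau\to\infty$ slowly enough that $(T/n)^{a+b}=o(n^{-1/2})$. If $b=1/2$ and $\tau=n$, then $r_{n,n}=n^{-1/2}$, so both conditions in (b) fail. □

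## G Equivalence with online learning for arbitrary classes

Let $\mathcal F$ be any class of functions from a set $\mathcal W$ to $[-1,1]$ that contains zero. Contexts now have the form $x=(w,z)\in\mathcal W\times[-1,1]^2$. Define
$$\mathcal G=\Big\{(w,z)\mapsto\tfrac12+\tfrac1{12}\{f(w)+\gamma\cdot z\}:\ f\in\mathcal F,\ \gamma\in[-1,1]^2\Big\}.$$
Consider model (1) for a single series with binary outcomes and $g,Q_0,Q_1\in\mathcal G$. The mechanism generating the contexts is unknown. To avoid measurability conditions, all laws in this section have finite support.

Call a sequence $(X_t,U_t)_{t\le n}$ with binary labels *admissible* for $G\in\mathcal G$ if $P(U_t=1\mid\mathcal B_t)=G(X_t)$, where $\mathcal B_t=\sigma(X_1,U_1,\dots,U_{t-1},X_t)$. A learner maps each such history to a forecast $\hat G_t\in[1/4,3/4]$. Define
$$d_n^*=\inf_{\text{learners}}\ \sup_{G,\ \text{admissible laws}}\ \frac1n\sum_tE\{\hat G_t-G(X_t)\}^2.$$

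**Theorem 4.** *There are absolute constants $c,C>0$ such that, for every $\mathcal F$ and $n\ge2$,*
$$c(n^{-1/2}+d_n^*)\le\mathcal R_n\le C(n^{-1/2}+d_n^*),\qquad c\,d_n^*-C\frac{\log n}n\le\Delta_n\le C\Big(d_n^*+\frac1n\Big).$$
*An online one-step estimator attains both upper bounds.*

**Proof:**

**Step 1: upper bounds.** Take a learner with worst-case risk at most $d_n^*+1/n$. Apply it to $(X_t,A_t)$ to forecast $g$. To forecast $Q_1(X_t)$, give it the earlier treated observations followed by $X_t$. The treated subsequence, padded to length $n$ with draws at a fixed context, is admissible for $Q_1$. Since $g\ge1/4$, these forecasts have risk at most $4(d_n^*+1/n)$. Treat $Q_0$ likewise. Both upper bounds follow from (4).

**Step 2: a least favorable prior.** The learners form a compact convex set in the product topology. Average risk under a finitely supported prior on pairs $(G,\text{admissible law})$ is continuous and convex in the learner, and affine in the prior. Under these conditions the infimum and supremum may be exchanged (Fan, 1953). Hence some such prior has
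$$V:=\sum_tE\operatorname{Var}\{G(X_t)\mid\mathcal B_t\}\ge nd_n^*/2.$$
Draw $G$, represented by $(f,\gamma)$, and the sequence $\mathbf S=(X_t,U_t)_{t\le n}$ from this prior. Let $W_t$ be the first component of $X_t$. Let $\Gamma$ be $\gamma$ rounded to multiples of $1/n$.

**Step 3: a series with two explanations.** Generate $(A_t,Y_t)$ recursively. Let $\mathcal C_t$ be generated by $\mathcal B_t$, $\Gamma$ and $(A_s,Y_s)_{s<t}$. Put
$$m_t=E\{f(W_t)\mid\mathcal C_t\},\qquad e_t=f(W_t)-m_t,\qquad s_t=E(e_t^2\mid\mathcal C_t),\qquad V'=\sum_tEs_t.$$
Given everything drawn so far, let $A_t$ and $Y_t$ be independent Bernoulli variables with mean $1/2+e_t/12$. The analyst observes $(X'_t,A_t,Y_t)$, where $X'_t=(W_t,(-m_t,s_t))$.

Conditionally on $f$, these data follow the model with
$$g=Q_0=Q_1=\tfrac12+\tfrac1{12}\{f(w)+z_1\}.$$
For their unconditional law, note that $X_t'$ and the observed past are $\mathcal C_t$-measurable, and
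$$P(A_t=1\mid\mathcal C_t)=\tfrac12,\qquad P(Y_t=1\mid\mathcal C_t,A_t)=\tfrac12+(2A_t-1)s_t/72.$$
So the unconditional law is also in the model, with $g\equiv1/2$ and $Q_1=1-Q_0=1/2+z_2/72$. Under it, $E\psi_n=V'/(36n)$. Lemma 4 gives
$$\min(\mathcal R_n,\Delta_n)\ge V'/(72n). \tag{18}$$

**Step 4: comparing $V'$ with $V$.** The variables $(A_s,Y_s)_{s<t}$ are generated from $f$, $\gamma$, $\mathcal B_{t-1}$ and independent randomness. Hence $E(U_t\mid\mathcal C_t)=E\{G(X_t)\mid\mathcal C_t\}$, and
$$V=\sum_tE\operatorname{Var}\{G(X_t)\mid\mathcal C_t\}+\sum_tE\{E(U_t\mid\mathcal C_t)-E(U_t\mid\mathcal B_t)\}^2.$$
The first sum is at most $V'/72+1$, because $\Gamma$ determines $\gamma$ to within $1/n$.

Write $\mathbf D=(A_t,Y_t)_{t\le n}$, and let $I$ denote mutual information. By Pinsker's inequality and the chain rule, twice the second sum is at most
$$\sum_tI(U_t;\Gamma,\mathbf D\mid\mathcal B_t)\le I(\mathbf S;\Gamma,\mathbf D)\le2\log(2n+1)+I(\mathbf S,f,\gamma;\mathbf D).$$
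The last term is at most the expected Kullback–Leibler divergence of the conditional law of $\mathbf D$ from the law of $2n$ fair coins. A Bernoulli$(1/2+x)$ law has divergence at most $4x^2$ from a fair coin, so this term is at most $V'/18$.

Thus $V\le V'+C\log n$. With (18), this gives $\min(\mathcal R_n,\Delta_n)\ge c\,d_n^*-C\log n/n$. The two-point bound $\mathcal R_n\ge cn^{-1/2}$ also holds here, by varying $\gamma$ in $Q_1$ at a fixed context. Combining the two bounds completes the proof. □

As an illustration, let $\mathcal F$ contain the sign-valued threshold functions on $[0,1]$. Let the contexts follow a bisection search for a threshold drawn uniformly from the midpoints of $2^n$ equal intervals. Each $f(W_t)$ is then a fair sign given the past, so $d_n^*\ge1/144$. By Theorem 4, bounded variation of the nuisance functions does not allow uniformly consistent estimation of the effect under feedback, although it suffices for efficient estimation with i.i.d. data (van der Laan, 2017).
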